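# The Optimal Cooling Exponent of a Markovian Quantum System with Noiseless Ancillas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-dimensional system relaxes under a fixed Lindblad generator and is joined, by fast unitary control, to arbitrarily many noiseless ancillas. We ask how accurately it can purify qubits in a long time $T$. For every generator and every positive production rate we determine the exact exponent of the smallest error, provided that pure qubits may be borrowed and are deducted from the yield. The exponent is a Legendre transform of maximal Rényi decay rates. If everything starts maximally mixed, the same exponent holds above a critical rate. For that start we also find the exact exponent for a number of qubits that grows sublinearly in $T$, and for a single qubit when the Lindblad terms have no common invariant subspace. This is a sharp form of the third law of thermodynamics. The decay rates involve a supremum over the ancilla dimension, which we remove at high rates and for all generators of rate-equation type. For the Bloch equations the answer is explicit at all rates.

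## I. INTRODUCTION

A quantum computer consumes pure qubits, and unitary control alone cannot supply them. The entropy must leave through dissipation, which acts at a finite speed. For a fixed Lindblad generator and fast unitary control, finding the quickest cooling procedure is a control problem for the eigenvalues of the state [1]–[3]. Sklarz, Tannor and Khaneja [2] solved it for the $\Lambda$-system. Malvetti [1] solved it for a qubit with one Lindblad term, for the V-system and, conditionally on a conjecture, for a damped qubit joined to one noiseless qubit. These systems have dimension at most four and can reach a pure state on their own, which excludes a bath at positive temperature.

Here the generator is arbitrary, and the dissipative system is joined to any number of noiseless qubits. This is the setting of algorithmic cooling, where the limiting temperatures after many complete resets are known [4]–[7]. We ask what can be done in a given time.

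Suppose that $RT/\log 2$ qubits are to be purified in time $T$, and that pure qubits may be borrowed if they are returned with the output. We prove that the smallest error probability is $e^{-TE(R)+o(T)}$, where
$$E(R)=\sup_{0<p<1}\Big(G_p-\frac{1-p}{p}R\Big).\tag{1}$$
Here $G_p$ is the largest rate, over all ancillas and states, at which the generator shrinks the $p$-th power mean of the eigenvalues.

If no pure qubits are available at the start, (1) remains exact above a critical rate. The exponent at rate zero is then $\inf_{p\le0}G_p$, provided that the number of qubits tends to infinity or the Lindblad terms are irreducible. For example, take a thermal qubit with relaxation time $T_1$ and equilibrium polarization $0<b<1$. With any number of maximally mixed ancillas, the least error with which it can prepare one pure qubit is
$$\exp\Big(-\frac{1-\sqrt{1-b^2}}{2T_1}\,T+o(T)\Big).\tag{2}$$

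The rate at which $E(R)$ vanishes is the continuous-time analogue of the thermodynamic capacity of a channel [8], [9], and the accounting with borrowed pure qubits follows [9]. When the resource is many copies of a *state*, the analogue of (1) is Hoeffding's exponent [10]. Cooling one qubit is then governed by the reversed relative entropy, or vacancy [11], [12], which corresponds to our order $p=0$. Time bounds for the third law in a different model of the bath are given in [13].

A generator is harder to treat than a state, because the controller can feed its output back into it. Our protocols do so in a closed cycle, built with the theorem of Turgut [14] and Klimesh [15] that also underlies [16]. For the converse, the separate Rényi speed limits are too weak, and we prove a speed limit whose order varies along the spectrum. To our knowledge neither (1) nor (2) was known.

### Outline

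Sec. II fixes the control system and the cooling task. Sec. III introduces the decay rates, and Sec. IV evaluates them for a qubit. Sec. V proves the speed limit and Sec. VI constructs the protocols. The main results are Theorems VII.1 and VII.2 in Sec. VII.

## II. PRELIMINARIES

Logarithms are natural and $\pi_n=\mathbb 1/n$. We write $\rho\succeq\rho'$ if the spectrum of $\rho$ majorizes that of $\rho'$. For $0<p<1$ we use two standard facts. The function $x^p$ is operator monotone and $x^{p-1}$ is operator antitone [18]. Moreover $\operatorname{tr}(X+Y)^p\le\operatorname{tr}X^p+\operatorname{tr}Y^p$ for $X,Y\ge0$ [19].

### A. Full control system

Fix Lindblad terms $V_1,\dots,V_r\in\mathbb C^{m\times m}$, not all zero. They act as $V_k\otimes\mathbb 1$ on $\mathbb C^m\otimes\mathbb C^d$, where the ancilla dimension $d$ is finite but arbitrary. Put
$$\Phi(X)=\sum_kV_kXV_k^*,\quad Q=\sum_kV_k^*V_k,\quad \mathcal L(X)=\Phi(X)-\tfrac12\{Q,X\},$$
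and $\gamma=\sum_k\|V_k\|_\infty^2$. A *protocol* is an evolution
$$\dot\rho=-\mathrm i[H(t),\rho]+\mathcal L(\rho)$$
with an arbitrary integrable Hamiltonian on the whole space, interrupted by finitely many instantaneous unitaries. These unitaries are limits of short pulses, and any drift Hamiltonian is absorbed in $H$. The noise cannot be switched off. Protocols preserve positive definiteness.

We call $\mathcal L$ *unital* if $\mathcal L(\mathbb 1)=0$. We call the $V_k$ *irreducible* if they have no common invariant subspace other than $0$ and $\mathbb C^m$.

As in [1], an orthonormal basis defines rates $J_{ij}=\sum_k|\langle i|V_k|j\rangle|^2$. All row and column sums of $J$ are at most $\gamma$. If $X>0$ is diagonal in this basis with eigenvalues $\lambda_j$, and $f$ is smooth, then
$$-\operatorname{tr}\big(f'(X)\mathcal L(X)\big)=\sum_{i,j}J_{ij}\lambda_j\big(f'(\lambda_j)-f'(\lambda_i)\big).\tag{3}$$
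For $X=\rho(t)$ this equals $-\frac{d}{dt}\operatorname{tr}f(\rho)$, whatever the control.

### B. Definition of cooling

For $x>0$ let $\operatorname{tail}_x(\rho)=\sum_{i>x}\lambda_i^\downarrow(\rho)$. This is the least probability of lying outside a subspace of dimension at most $x$. A state is *flat of rank $K$* if it is a rank $K$ projection divided by $K$. For $D\ge2$ define
$$\varepsilon(T,D)=\inf\ \operatorname{tail}_{K/D}(\rho(T)).$$
The infimum runs over all $d$, all $K$, all flat initial states of rank $K$ and all protocols of duration $T$. We define $\varepsilon_{\rm mix}(T,D)\ge\varepsilon(T,D)$ in the same way with $K=md$.

For $D=2^k$, the quantity $\varepsilon$ is the error of ending with $k$ more pure qubits than one started with. For integer $D$, the quantity $\varepsilon_{\rm mix}$ is the least infidelity with which a $D$-level subsystem can be made pure from a maximally mixed start. Indeed, if $\rho$ acts on $\mathbb C^n$, a unitary moves the leading $n$ eigenvectors of $\pi_D\otimes\rho$ into $|0\rangle\otimes\mathbb C^n$.

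For $p\neq0$ we write $u=u_p=(1-p)/p$. If $0<p<1$ and $i>x$, then $(\lambda_i^\downarrow)^p\le\operatorname{tr}\rho^p/x$. Writing $\lambda=\lambda^{1-p}\lambda^p$ and summing gives
$$\operatorname{tail}_x(\rho)\le x^{-u}(\operatorname{tr}\rho^p)^{1/p}.\tag{4}$$

Finally, *mixing is free*: if $\rho\succeq\rho'$, a subsystem can be taken from $\rho$ to $\rho'$ instantaneously, cf. [17]. By the Schur–Horn theorem a unitary gives $\rho$ the diagonal $\operatorname{spec}\rho'$. A controlled phase gate on a fresh maximally mixed ancilla then removes the off-diagonal entries.

## III. DECAY RATES

For a state $\rho>0$ on $\mathbb C^n$ let
$$\mu_p(\rho)=\frac1p\log\Big(\frac1n\operatorname{tr}(n\rho)^p\Big),\qquad S_p(\rho)=\frac{\log\operatorname{tr}\rho^p}{1-p}.$$
These are extended by continuity to $p\in[-\infty,\infty]$ and $p\in(0,\infty]$ respectively. Both are additive on tensor products. The logarithmic power mean $\mu_p$ is nondecreasing in $p$, and the Rényi entropy $S_p$ is nonincreasing. For $0<p<1$ we have $\mu_p=u\,(S_p-\log n)$.

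Along a protocol, $-\frac d{dt}\mu_p$ equals
$$g_p(\rho)=-\frac{\operatorname{tr}(\rho^{p-1}\mathcal L(\rho))}{\operatorname{tr}\rho^p},$$
which is invariant under rescaling $\rho$. For $p\ne0$ let $\omega=\rho^p/\operatorname{tr}\rho^p$, with eigenvalues $w_j$. Then
$$g_p(\rho)=\operatorname{tr}(\omega Q)-\operatorname{tr}\big(\omega^{-u}\Phi(\omega^{1+u})\big)=\sum_{i,j}J_{ij}w_j\Big(1-\big(\tfrac{w_j}{w_i}\big)^u\Big).\tag{5}$$
For real $p<1$ define
$$G_p=\sup_{d,\ \rho>0}g_p(\rho),\qquad \underline G_p=\inf_{-\infty<q\le p}G_q .$$
For real $p>0$ let $C_p$ be the corresponding supremum of $-\frac d{dt}S_p$. Thus $G_p=uC_p$ for $0<p<1$.

We also set $C_\infty=\lambda_{\max}(\mathcal L(\mathbb 1))$ and $G_{-\infty}=-\lambda_{\min}(\mathcal L(\mathbb 1))$. These are the rates at which $S_\infty$ and $\mu_{-\infty}$ start to decrease from $\pi_m$.

**Lemma III.1.**

(i) For real $p<1$ we have $0\le G_p\le\gamma$, and $\mu_p(\rho(T))\ge\mu_p(\rho(0))-TG_p$ along every protocol with $\rho(0)>0$.

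(ii) $C_p$ is nondecreasing on $(0,\infty]$ and $\sup_{p<1}C_p=C_1$. Moreover $\underline G_p\le G_{-\infty}$.

(iii) If $\mathcal L$ is not unital, then $\underline G_p>0$ for all $p<1$.

*Proof.* Part (i) follows from (3) and $g_p(\pi_m)=0$.

By (5), $-\frac d{dt}S_p=\sum J_{ij}w_j(1-x_{ij}^u)/u$ with $x_{ij}=w_j/w_i$. The quotient $(1-x^u)/u$ is continuous and nonincreasing in $u\in\mathbb R$, and $\omega$ ranges over all positive definite states. At $u=-1$ the sum is $\operatorname{tr}(\omega\mathcal L(\mathbb 1))\le C_\infty$. This proves the claims on $C_p$. For $p<1$ with $p\neq0$, the same monotonicity gives
$$1-x^u\le u(x^{-1}-1),\qquad g_p(\rho)\le u\operatorname{tr}(\omega\mathcal L(\mathbb 1)).\tag{6}$$
Letting $p\to-\infty$ completes (ii).

For (iii), choose $t$ with $\xi=e^{t\mathcal L}\pi_m\ne\pi_m$. Then $tG_q\ge-\mu_q(\xi)\ge-\mu_p(\xi)>0$ for all $q\le p$. ∎

Hence the function $E$ in (1) is convex, takes values in $[0,\gamma]$ and is continuous for $R>0$. It is positive exactly when $R<C_1$.

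We say that $\mathcal L$ is of *rate-equation type* if each Lindblad term is diagonal or of the form $\sqrt{\gamma_{ab}}\,|a\rangle\langle b|$. This includes spontaneous emission, thermal transitions and dephasing.

**Proposition III.2.**

(i) If $\frac12\le p<1$ or $p\le-1$, then $d=1$ suffices in the definition of $G_p$, and (5) is concave in $\omega$.

(ii) $G_0=\frac1m\big(\sum_k\|V_k\|_2^2-\inf_{S\in \mathrm{GL}(m)}\sum_k\|S^{-1}V_kS\|_2^2\big)$.

(iii) For generators of rate-equation type, $d=1$ and diagonal states suffice for every $p<1$.

*Proof.* (i) Ando's theorem [20] states that $(A,B)\mapsto\operatorname{tr}(A^{1-s}VB^sV^*)$ is jointly convex on positive definite matrices for $s\in[1,2]\cup[-1,0]$. With $s=1/p$, it shows that (5) is concave in $\omega$. The expression is also invariant under ancilla unitaries. Averaging over them replaces $\omega$ by $\omega'\otimes\pi_d$, which has the same value as $\omega'$.

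(ii) Write $\rho=SS^*$, with $S$ block triangular with respect to a basis of the ancilla. Then
$$\operatorname{tr}(\rho^{-1}\Phi(\rho))=\sum_k\|S^{-1}V_kS\|_2^2\ge\sum_{\nu=1}^d\sum_k\|S_{\nu\nu}^{-1}V_kS_{\nu\nu}\|_2^2 .$$
So $d=1$ suffices, and this is the stated formula.

(iii) Let $p\ne0$. Let $\omega_{aa}$ be the diagonal blocks of $\omega$, acting on the ancilla, and put $v_a=\operatorname{tr}\omega_{aa}$. Choose an ancilla basis that diagonalizes $(\omega^{1+u})_{bb}$. The functions $x^{-u}$ and $y^{1+u}$ are convex, and their product is jointly convex and homogeneous of degree one. Therefore
$$\operatorname{tr}\big((\omega^{-u})_{aa}(\omega^{1+u})_{bb}\big)\ge\sum_\nu\langle a\nu|\omega|a\nu\rangle^{-u}\langle b\nu|\omega|b\nu\rangle^{1+u}\ge v_a^{-u}v_b^{1+u}.$$
So each transition contributes to (5) at most what it contributes at $\operatorname{diag}(v)$. A diagonal term contributes at most zero by (6), and exactly zero at $\operatorname{diag}(v)$.

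For $p=0$ we may take $d=1$ by (ii). Then use $(\rho^{-1})_{aa}\ge1/\rho_{aa}$ for the transitions, and Schur's inequality $\|S^{-1}VS\|_2\ge\|V\|_2$ for diagonal $V$. ∎

For $R\ge C_{1/2}$ only orders $p\ge\frac12$ matter in (1), so no ancilla is needed to evaluate $E(R)$. The infimum in (ii) is the norm minimization of Kempf and Ness [21].

## IV. WARM-UP: THE THERMAL QUBIT

The Bloch equations have Lindblad terms $\sqrt{\gamma_\downarrow}|0\rangle\langle1|$, $\sqrt{\gamma_\uparrow}|1\rangle\langle0|$ and $\sqrt{\gamma_z}\sigma_z$, with $\gamma_\downarrow>\gamma_\uparrow\ge0$. By Proposition III.2 it suffices to consider $\rho\propto\operatorname{diag}(1,x)$. This gives
$$G_p=\sup_{\gamma_\uparrow/\gamma_\downarrow<x<1}\frac{(\gamma_\downarrow x-\gamma_\uparrow)(x^{p-1}-1)}{1+x^p},\qquad G_0=\tfrac12\big(\sqrt{\gamma_\downarrow}-\sqrt{\gamma_\uparrow}\big)^2 .$$
For fixed $x$ the quotient decreases with $p$, so $\underline G_p=G_p$.

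By Theorem VII.2, formula (1) therefore holds at every positive rate, even from a maximally mixed start. It does not depend on $\gamma_z$. For $\gamma_\uparrow>0$ the Lindblad terms are irreducible, so the exponent for one qubit is $G_0$. Substituting $\gamma_{\downarrow,\uparrow}=(1\pm b)/2T_1$ yields (2).

*Remark IV.1.* One could polarize fresh qubits one after another and compress them at the end. By Stein's lemma [11], this gives the exponent $\sup_t-\frac1{2t}\log\big(1-b^2(1-e^{-t/T_1})^2\big)$. For small $b$ that is about $0.204\,b^2/T_1$, whereas the optimum is about $0.25\,b^2/T_1$.

## V. UPPER BOUNDS AND SPEED LIMITS

Lemma III.1 bounds $\operatorname{tr}\rho(T)^p$ from below. However, this trace may be carried by a few large eigenvalues or by very many tiny ones, so (4) cannot be reversed. We need a speed limit for a function resembling $\min(\lambda,1)$. We obtain it by applying different orders to different parts of the spectrum.

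### A. Restriction to a part of the spectrum

**Lemma V.1.** Let $0<\delta<\frac12$. There is $M\ge1$, depending only on $\delta$, $r$ and $\gamma$, with the following property. For every $d$, every orthonormal basis, every index set $I$, all positive $(\lambda_j)_{j\in I}$ and all $p\in[\delta,1-\delta]$,
$$\sum_{i,j\in I}J_{ij}\lambda_j^p\Big(1-\big(\tfrac{\lambda_j}{\lambda_i}\big)^{1-p}\Big)\le(G_p+\delta)\sum_{j\in I}\lambda_j^p+M\sum_{i\notin I,\,j\in I}J_{ij}\lambda_j^p .$$

*Proof.* Normalize so that $\sum_I\lambda_j^p=1$. Let $\rho=\sum_I\lambda_j|j\rangle\langle j|$, with support projection $\Pi$. Denote the left side by $F$ and the last sum by $\beta$, and put $a=\sum_{i,j\in I}J_{ij}\lambda_j\lambda_i^{p-1}$. Then $F\le\operatorname{tr}(\rho^pQ)-a\le\gamma-a$. So we may assume $a\le\gamma$.

We enlarge $\rho$ so that it absorbs what leaks out of $I$. For $\zeta>0$ set
$$Y=\zeta\mathbb 1+\Pi^\perp\Phi(\rho)\Pi^\perp,\qquad Z=\sum_{l\ge0}\theta^l\Phi^l(Y),\qquad\theta=\frac{(2r)^{-1/\delta}}{\gamma}.$$
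Then $Y\le Z$ and $\Phi(Z)\le Z/\theta$. Subadditivity and Jensen's inequality give
$$\operatorname{tr}(\Pi^\perp\Phi(\rho)\Pi^\perp)^p\le\sum_{k,\ j\in I}\lambda_j^p\,\|\Pi^\perp V_k|j\rangle\|^{2p}\le r\beta^p.$$
For $X\ge0$ we also have $\operatorname{tr}(\theta\Phi(X))^p\le r(\theta\gamma)^p\operatorname{tr}X^p\le\frac12\operatorname{tr}X^p$. Hence $z=\operatorname{tr}Z^p$ satisfies $\limsup_{\zeta\to0}z\le2r\beta^p$.

Let $\sigma=\rho+Z$. Operator monotonicity gives
$$\sigma^p\ge\rho^p,\qquad\sigma^{p-1}\le(\rho+\zeta\mathbb 1)^{p-1},\qquad\sigma^{p-1}\le Z^{p-1}.$$
Split $V_k\rho^{1/2}=\Pi V_k\rho^{1/2}+\Pi^\perp V_k\rho^{1/2}$. The triangle inequality for the Hilbert–Schmidt norm yields $\operatorname{tr}(\sigma^{p-1}\Phi(\rho))\le(\sqrt a+\sqrt z)^2$. Moreover $\operatorname{tr}(\sigma^{p-1}\Phi(Z))\le z/\theta$. Since $g_p(\sigma)\le G_p$,
$$\operatorname{tr}(\rho^pQ)\le\operatorname{tr}(\sigma^pQ)\le G_p(1+z)+(\sqrt a+\sqrt z)^2+z/\theta .$$
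Thus $F\le G_p+(\gamma+1+\theta^{-1})z+2\sqrt{\gamma z}$.

Now let $\zeta\to0$, and note that $\beta^p\le\beta^\delta$ for $\beta\le1$. We obtain $\beta_0=\beta_0(\delta,r,\gamma)>0$ such that $F\le G_p+\delta$ whenever $\beta\le\beta_0$. For $\beta>\beta_0$ we have $F\le\gamma\le M\beta$ with $M=\max(1,\gamma/\beta_0)$. ∎

### B. A speed limit of varying order

For $\eta>0$ let
$$f(\lambda)=\lambda(1+\lambda^\eta)^{-1/\eta}\le\min(\lambda,1).$$
In the variable $x=\log\lambda$, put $\varphi(x)=\log f(e^x)$ and $\psi(x)=\log f'(e^x)$. Then
$$\varphi'(x)=p(x):=\frac1{1+e^{\eta x}},\qquad\psi'=-(1+\eta)(1-p),\qquad-\eta\le p'\le0.\tag{7}$$
So $f$ is locally a power, whose exponent moves slowly from $1$ to $0$.

**Proposition V.2.** Let $R,\alpha>0$ and $E=E(R)$. There is $\eta>0$ such that, for all $d$ and all $X>0$,
$$-\operatorname{tr}\big(f'(X)\mathcal L(X)\big)\le(E-R)\operatorname{tr}\big(Xf'(X)\big)+(R+\alpha)\operatorname{tr}f(X).$$

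*Proof.* Let $X$ have eigenvalues $\lambda_j=e^{x_j}$, and write $f_j=f(\lambda_j)$ and $p_j=p(x_j)$. By (3) we must show that
$$\sum_{i,j}F_{ij}\le\sum_j\big(p_jE+(1-p_j)R+\alpha\big)f_j,\qquad F_{ij}=J_{ij}\,p_jf_j\big(1-e^{\psi(x_i)-\psi(x_j)}\big).$$
Fix $\delta\in(0,\frac12)$ and take $M$ from Lemma V.1. Define $\ell$ and $W$ by
$$e^{\delta\ell/2}=(4M+1)/\delta,\qquad W=(2M+1)\ell/\delta .$$
We choose $\eta$ last, and at least so small that $\eta(W+\ell)\le\delta/2$. The constants in $O(\delta)$ below depend only on $\gamma$, $E$ and $R$.

Cut the $x$-axis into windows of length $W$, with a uniformly random offset. A window with left endpoint $y$ has *order* $p=p(y)$. We call it *active* if $p\in[\delta,1-\delta]$.

*Pairs within a window.* Let $I$ be the indices in one window, and put $w_j=e^{\varphi(y)+p(x_j-y)}$, which is proportional to $\lambda_j^p$. By (7), for $i,j\in I$,
$$|\log(f_j/w_j)|\le\eta W^2,\qquad|p_j-p|\le\eta W,$$
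$$|\psi(x_i)-\psi(x_j)-(1-p)(x_j-x_i)|\le\eta W(W+1).$$
So for $\eta$ small enough, independently of $d$, $X$ and the window,
$$\sum_{i,j\in I}F_{ij}\le p\sum_{i,j\in I}J_{ij}w_j\Big(1-\big(\tfrac{\lambda_j}{\lambda_i}\big)^{1-p}\Big)+\delta\sum_{j\in I}f_j .$$
If $p<\delta$, the first term on the right is at most $\delta\gamma\sum_Iw_j$. The same holds if $p>1-\delta$, because (6) bounds it by $(1-p)\sum_{i,j\in I}J_{ij}w_i$. In an active window we apply Lemma V.1 together with $pG_p\le pE+(1-p)R$, which follows from (1).

After decreasing $\eta$ again, we have in every case
$$\sum_{i,j\in I}F_{ij}\le\sum_{j\in I}\big(p_jE+(1-p_j)R+O(\delta)\big)f_j+2M\sum_{i\notin I,\,j\in I}a_jJ_{ij}f_j .$$
Here $a_j=1$ if the window of $j$ is active, and $a_j=0$ otherwise.

*Pairs in different windows.* It remains to sum
$$U_{ij}=F_{ij}+2Ma_jJ_{ij}f_j\le(2M+1)J_{ij}f_j$$
over these pairs. There are three cases.

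1. Suppose $|x_i-x_j|\le\ell$. The pair is separated with probability at most $\ell/W$. The expected total of these terms is therefore at most $\delta\gamma\sum_jf_j$.

2. Suppose $x_i<x_j-\ell$. If $a_j=0$, then $U_{ij}=F_{ij}\le0$. If $a_j=1$, then $\delta/2\le p(x)\le1-\delta/2$ on $[x_j-\ell,x_j]$. Hence $F_{ij}\le-\frac\delta2(e^{\delta\ell/2}-1)J_{ij}f_j\le-2MJ_{ij}f_j$, and again $U_{ij}\le0$.

3. Suppose $x_i>x_j+\ell$. If the window of $j$ has order below $\delta$, then $U_{ij}\le\delta J_{ij}f_j$. Otherwise $p(x)\ge\delta/2$ on $[x_j,x_j+\ell]$. Then $f_j\le e^{-\delta\ell/2}f_i$, so $U_{ij}\le\delta J_{ij}f_i$. These terms total at most $2\delta\gamma\sum_jf_j$.

Averaging over the offset and taking $\delta$ small proves the claim. ∎

**Corollary V.3.** For $R,\alpha>0$ there is $c>0$ such that, for all $T$ and $D$,
$$\varepsilon(T,D)\ge e^{-TE(R)}\big(c\,e^{-\alpha T}-e^{RT}/D\big).$$

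*Proof.* Let $X(t)=Ke^{(E-R)t}\rho(t)$. For $\rho(0)>0$, Proposition V.2 gives $\frac d{dt}\operatorname{tr}f(X)\ge-(R+\alpha)\operatorname{tr}f(X)$. The integrated inequality extends by continuity to flat initial states of rank $K$. Using $f(\lambda)\le\min(\lambda,1)$, we get
$$Kf(1)e^{-(R+\alpha)T}\le\operatorname{tr}f(X(T))\le\frac KD+Ke^{(E-R)T}\operatorname{tail}_{K/D}(\rho(T)).$$
Take $c=f(1)$. ∎

## VI. MAJORIZATION AND COOLING CYCLES

For states $\xi,\xi'>0$ of equal dimension define
$$P_{\xi,\xi'}(z)=\frac{\operatorname{tr}\xi^z-\operatorname{tr}\xi'^z}{z(z-1)},$$
extended continuously to $z=0$ and $z=1$. Positivity at $z$ means $S_z(\xi)<S_z(\xi')$ if $z>0$, and $\mu_z(\xi)<\mu_z(\xi')$ if $z<1$.

**Theorem VI.1** (Turgut [14, Thm. 1], Klimesh [15]). If $P_{\xi,\xi'}(z)>0$ for all real $z$, then $\xi\otimes\chi\succeq\xi'\otimes\chi$ for some finite-dimensional state $\chi>0$.

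We use this to restore a working medium after each cycle. The obstacle is that different orders $z$ decay fastest in different states. A weighted direct sum of those states serves all orders at once.

**Proposition VI.2.** Let $\mathcal L$ be non-unital, and let $\rho,\rho'>0$ be states on $\mathbb C^n$. Suppose that $t>0$ and $0<q<1$ satisfy
$$S_q(\rho)<tC_q,\qquad\mu_q(\rho)-\mu_{-\infty}(\rho')<t\,\underline G_q.\tag{8}$$
Then there is $t_0$ with the following property. Whenever $T\ge t_0+Nt$, some protocol of duration $T$ takes $\rho^{\otimes N}\otimes\pi_{d'}$, for a suitable $d'$, to a state whose marginal on the first factor is $\rho'^{\otimes N}$.

*Proof.* *Step 1: one order at a time.* By (8), Lemma III.1 and the monotonicity of $S_z$ and $\mu_z$,
$$S_z(\rho)-S_z(\rho')<tC_z\quad(q\le z\le\infty),\qquad\mu_z(\rho)-\mu_z(\rho')<tG_z\quad(-\infty\le z\le q).$$
Fix $z\in[-\infty,\infty]$. Take a state $\sigma_0>0$ whose decay rate at order $z$ is close enough to $C_z$ or $G_z$ to preserve the strict inequality. For $z=\pm\infty$ take $\sigma_0=\pi_m$.

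Expose $l$ copies of $\sigma_0$ to the noise in turn, each for time $t/l$. This is a protocol of duration $t$ taking $\sigma=\sigma_0^{\otimes l}$ to $\sigma'=(e^{t\mathcal L/l}\sigma_0)^{\otimes l}$. For large $l$, additivity shows that $\sigma'\otimes\rho$ has strictly smaller $S_z$, respectively $\mu_z$, than $\sigma\otimes\rho'$.

Let $P=P_{\sigma'\otimes\rho,\ \sigma\otimes\rho'}$. For some $B$ we then have $P(s)\ge e^{-B(1+|s|)}$ at all real $s$ in a neighborhood of $z$ in $[-\infty,\infty]$. For finite $z$ this is continuity. For $z=\pm\infty$ it holds because an extreme eigenvalue of $\sigma'\otimes\rho$ dominates.

*Step 2: all orders at once.* By compactness there are points $-\infty=z_0<z_1<\dots<z_k=\infty$ and protocols $\sigma_j\mapsto\sigma_j'$ of duration $t$, with functions $P_j$, as follows. For a common $B$ we have $|P_j(s)|\le e^{B(1+|s|)}$ on $\mathbb R$, and $P_j(s)\ge e^{-B(1+|s|)}$ on a neighborhood $U_j$ of $I_j=[z_{j-1},z_j]$. There is also $c>0$ with $\operatorname{dist}(s,I_j)\ge c(1+|s|)$ for all real $s\notin U_j$.

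Choose affine functions $\ell_j(s)=\alpha_j+js$ with $\alpha_j\ge0$ and $\ell_{j+1}(s)-\ell_j(s)=s-z_j$. For $s\in I_i$ they satisfy $\ell_i(s)-\ell_j(s)\ge\operatorname{dist}(s,I_j)$. For $A>0$ define the state
$$\Sigma\propto\bigoplus_{j=1}^k\big(e^{Aj}\sigma_j\big)^{\oplus n_j},\qquad n_j=\lceil e^{A\alpha_j}\rceil\le2e^{A\alpha_j}.$$
The direct sum is taken in the ancilla. Block diagonal controls therefore run all $k$ protocols simultaneously. They take $\Sigma$ in time $t$ to the corresponding sum $\Sigma'$ of the $\sigma_j'$.

For real $s\in I_i$, the number $P_{\Sigma'\otimes\rho,\ \Sigma\otimes\rho'}(s)$ is a positive multiple of
$$\sum_jn_je^{Ajs}P_j(s)\ge e^{A\ell_i(s)}\Big(e^{-B(1+|s|)}-2k\,e^{(B-Ac)(1+|s|)}\Big).$$
For large $A$ this is positive for all $s$. Theorem VI.1 gives $\chi>0$ with
$$\Sigma'\otimes\chi\otimes\rho\succeq\Sigma\otimes\chi\otimes\rho'.$$
Since mixing is free, the medium $\tau=\Sigma\otimes\chi>0$ performs the cycle $\tau\otimes\rho\mapsto\tau\otimes\rho'$ in time $t$. The medium is returned exactly and uncorrelated with the output, so the cycle can be repeated $N$ times.

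*Step 3: preparing the medium.* Let $\xi=e^{h\mathcal L}\pi_m\ne\pi_m$, so that $(\operatorname{tr}\sqrt\xi)^2<m$. In time $lh$ we can produce $\xi^{\otimes l}$. By (4) with $p=\frac12$, its tail beyond $m^l/\dim\tau$ tends to zero as $l\to\infty$.

So in a finite time $t_0$ we obtain a subsystem of dimension $\dim\tau$ whose largest eigenvalue is at least $1-\lambda_{\min}(\tau)$. Its state majorizes $\tau$ and can be mixed to $\tau$. After the last cycle, the output waits in the ancilla until time $T$. ∎

**Corollary VI.3.** Let $\mathcal L$ be non-unital, and let $D=D(T)$ satisfy $\frac1T\log D\to R\ge0$. For every $0<q<1$,
$$\liminf_{T\to\infty}-\tfrac1T\log\varepsilon(T,D)\ge G_q-u_qR,\qquad\liminf_{T\to\infty}-\tfrac1T\log\varepsilon_{\rm mix}(T,D)\ge\underline G_q-u_qR .$$

*Proof.* Let $q\le p<1$ and $2\le K\le n$. Let $\rho_0$ be flat of rank $K$ on $\mathbb C^n$, and put
$$\rho'=(1-n^{-u_p})|0\rangle\langle0|+n^{-u_p}\pi_n .$$
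Then $\operatorname{tr}\rho'^p\le2$ and $\mu_{-\infty}(\rho')=-u_p\log n$. For $\rho=\rho_0$, the conditions (8) read
$$\log K<tC_q,\qquad u_p\log n-u_q\log(n/K)<t\,\underline G_q .$$
If they hold, they persist for a positive definite $\rho\preceq\rho_0$ close to $\rho_0$, which we obtain by mixing.

Apply Proposition VI.2 with $N=\lfloor(T-t_0)/t\rfloor$. The initial state is flat of rank $K^Nd'$, where $d'$ now includes the ancillas used for mixing. Project onto the leading $\lfloor K^N/D\rfloor$ eigenvectors of $\rho'^{\otimes N}$, tensored with $\mathbb C^{d'}$. By (4) the error is at most $(D/K^N)^{u_p}2^{N/p}$. This gives the exponent
$$u_p\Big(\frac{\log K}t-R\Big)-\frac{\log2}{pt}.$$

For the first claim take $p>q$ and $t=(1+\log K)/C_q$, and choose $n$ so large that $u_p\log n<u_q\log(n/K)$. Then let $K\to\infty$ and afterwards $p\downarrow q$.

For the second claim take $p=q$, $n=K$ and $t=(1+u_q\log K)/\underline G_q$. Both conditions hold because $\underline G_q\le u_qC_q$. Let $K\to\infty$. ∎

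## VII. OPTIMAL COOLING

### A. Cooling with borrowed pure qubits

**Theorem VII.1.** For every Lindblad generator on $\mathbb C^m$, every $R>0$ and every $D=D(T)$ with $\frac1T\log D\to R$,
$$\lim_{T\to\infty}-\frac1T\log\varepsilon(T,D)=E(R)=\sup_{0<p<1}\Big(G_p-\frac{1-p}pR\Big).$$

*Proof.* Apply Corollary V.3 at a rate $0<R'<R$, with $\alpha<R-R'$. The upper limit is then at most $E(R')+\alpha$. Let $R'\uparrow R$ and use the continuity of $E$.

If $\mathcal L$ is not unital, Corollary VI.3 shows that the lower limit is at least $E(R)$. If it is unital, then $E(R)=0$ by (6), and $\varepsilon\le1$ suffices. ∎

### B. Cooling from the maximally mixed state

**Theorem VII.2.** Let $\mathcal L$ be non-unital.

(i) Suppose that $D\to\infty$ with $\log D=o(T)$, or that $D\ge2$ is fixed and the $V_k$ are irreducible. Then
$$\lim_{T\to\infty}-\frac1T\log\varepsilon_{\rm mix}(T,D)=E_*:=\inf_{p\le0}G_p>0 .$$

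(ii) There is $R_c\in[0,C_1)$ such that $-\frac1T\log\varepsilon_{\rm mix}(T,D)\to E(R)$ whenever $\frac1T\log D\to R>R_c$. If $G_p$ is nonincreasing on $(-\infty,1)$, one can take $R_c=0$.

The proof needs the behavior of $G_p$ near $p=0$ and near $p=1$.

**Lemma VII.3.** If the $V_k$ are irreducible, then $G_{-z}\le G_0+O(z)$ as $z\downarrow0$.

*Proof.* All constants below are independent of $d$. For a projection $\Pi$ put $e(\Pi)=\sum_k\|\Pi V_k\Pi^\perp\|_2^2$. By Burnside's theorem every $A\in\mathbb C^{m\times m}$ is a polynomial in the $V_k$. Moreover
$$\|\Pi AA'\Pi^\perp\|_2\le\|A\|_\infty\|\Pi A'\Pi^\perp\|_2+\|A'\|_\infty\|\Pi A\Pi^\perp\|_2 .$$
Hence $\|\Pi A\Pi^\perp\|_2^2\le c_Ae(\Pi)$, and likewise for $A^*$. The traceless part of $Q$ is a sum of commutators, and
$$\operatorname{tr}(\Pi[A,A'])=\operatorname{tr}(\Pi A\Pi^\perp A')-\operatorname{tr}(\Pi A'\Pi^\perp A).$$
Therefore $|\operatorname{tr}(\Pi Q)-\bar q\operatorname{tr}\Pi|\le c\,e(\Pi)$, where $\bar q=\frac1m\sum_k\|V_k\|_2^2$.

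Let $0<z<1$ and $\omega=\rho^{-z}/\operatorname{tr}\rho^{-z}$. By (5),
$$g_{-z}(\rho)=\operatorname{tr}(\omega Q)-B,\qquad B=\sum J_{ij}w_i(w_i/w_j)^{1/z}.$$
We have $w_i(w_i/w_j)^{1/z}\ge(w_i-w_j)_+/z$. Integrating the bound for projections over the spectral projections $\{\omega>s\}$ gives
$$|\operatorname{tr}(\omega Q)-\bar q|\le c\sum J_{ij}(w_i-w_j)_+\le czB.\tag{9}$$

Next, $\operatorname{tr}(\sigma^{-1}\Phi(\sigma))$ attains its infimum over $\sigma>0$ on $\mathbb C^m$. Indeed, irreducibility bounds $e$ away from zero on the nontrivial projections of $\mathbb C^m$. So the function controls every ratio of consecutive eigenvalues of $\sigma$.

Take a minimizer with $\kappa\mathbb 1\le\sigma\le\mathbb 1$ and put $\tilde V_k=\sigma^{-1/2}V_k\sigma^{1/2}$. These terms are irreducible, and minimality gives $\sum_k[\tilde V_k,\tilde V_k^*]=0$. Let tildes denote the quantities above for the $\tilde V_k$ and $\tilde\rho=\sigma^{-1/2}\rho\sigma^{-1/2}$. Then $G_0=\bar q-\tilde{\bar q}$ by Proposition III.2, and $\tilde B\ge\operatorname{tr}(\tilde\omega\tilde Q)$ by (6).

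With $Y=\rho^{-1/2}\sigma^{1/2}$ we have $\tilde\rho^{-1}=Y^*Y$ and $\kappa\rho^{-1}\le YY^*\le\rho^{-1}$. Consequently
$$\tilde\rho^{-1-z}=Y^*(YY^*)^zY\le\sigma^{1/2}\rho^{-1-z}\sigma^{1/2},\qquad\operatorname{tr}\tilde\rho^{-z}\ge\kappa^z\operatorname{tr}\rho^{-z}.$$
Since $B=\operatorname{tr}(\rho^{-1-z}\Phi(\rho))/\operatorname{tr}\rho^{-z}$, this yields $B\ge\kappa^z\tilde B$.

We may assume $g_{-z}(\rho)\ge0$, so that $B\le\gamma$ and $\tilde B\le\gamma/\kappa$. Applying (9) to both systems gives $g_{-z}(\rho)\le\bar q-\kappa^z\tilde{\bar q}+O(z)=G_0+O(z)$. ∎

**Lemma VII.4.** If $\mathcal L$ is non-unital, there is $p_c\in(0,1)$ with $\underline G_p=G_p$ on $[p_c,1)$. Moreover $C_{p_c}<C_1$.

*Proof.* Let $0<u=u_p\le\frac12$. By Proposition III.2 we may take $d=1$. For a basis and a probability vector $w$, put $h(v)=\sum J_{ij}w_j(1-x_{ij}^v)$ with $x_{ij}=w_j/w_i$.

Maximize $h(u)$ over those $w$ whose entries are at least $\zeta\in(0,1/m)$. At the maximizer, the derivative towards the uniform vector is nonpositive. By homogeneity in $w$ and (6), this says
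$$\sum J_{ij}\big(1-(1+u)x_{ij}^u+ux_{ij}^{1+u}\big)\le m\,h(u)\le m\,uC_\infty .$$
The bracket is nonnegative, and it is at least $u(x-1-\log x)$ for $x\ge1$. So $\sum J_{ij}x_{ij}$ is bounded independently of $u$, $\zeta$ and the basis. Since $w_j\le\min(1,x_{ij})$, we obtain a uniform bound $|h''|\le B$ on $[0,\frac12]$.

Choose the basis and $\zeta$ so that $h(u)$ is arbitrarily close to $G_p=uC_p$. Concavity gives $h'(0)\ge h(u)/u\ge C_{1/2}/2$. Hence $h$ is nondecreasing on $[0,u_0]$, where $u_0=\min(\frac12,C_{1/2}/2B)$. It follows that $G_p$ is nonincreasing on $[p_0,1)$, with $p_0=1/(1+u_0)$. Since $\underline G_{p_0}>0$ and $G_p\le uC_\infty\to0$ as $p\uparrow1$, the first claim follows.

For the second, apply Jensen's inequality to (5) with weights $J_{ij}w_j/\gamma$, placing the remaining weight at $x=1$. This gives $G_p\le\gamma(1-e^{-uC_1/\gamma})<uC_1$ for $0<p<1$. ∎

*Proof of Theorem VII.2.* (i) Lemma III.1 gives $E_*>0$. As a supremum of continuous functions, $G_p$ is lower semicontinuous at $p=0$. Hence $\underline G_q\to E_*$ as $q\downarrow0$, and Corollary VI.3 shows that $E_*$ is achieved.

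Conversely, let $n=md$ and $\varepsilon=\operatorname{tail}_{n/D}(\rho(T))$. The tail contains a fraction at least $1-1/D\ge\frac12$ of the eigenvalues. Lemma III.1 and Jensen's inequality give
$$-TG_p\le\mu_p(\rho(T))\le\log(2\varepsilon)+\frac{\log2}{|p|}\qquad(p<0),$$
$$-TG_0\le\mu_0(\rho(T))\le\Big(1-\frac1D\Big)\log\varepsilon+\log2 .\tag{10}$$
For $D\to\infty$ these bound the exponent by $E_*$. For fixed $D$ and irreducible $V_k$, the first line suffices by Lemma VII.3.

(ii) The upper bound follows from Theorem VII.1, since $\varepsilon_{\rm mix}\ge\varepsilon$. For $R>R_c=C_{p_c}$, the orders $p<p_c$ contribute only negative values to (1). Corollary VI.3 and Lemma VII.4 then give the matching lower bound. If $G_p$ is nonincreasing, then $\underline G_p=G_p$ for all $p$, and the bounds match for every $R>0$. ∎

### C. Examples

*1) Rank one qubit.* Let $V=\begin{pmatrix}0&1\\\nu&0\end{pmatrix}$ with $0\le\nu<1$, as in [1]. For a single Lindblad term, the infimum in Proposition III.2 is the sum of the squared moduli of the eigenvalues. Hence $G_0=(1-\nu)^2/2$. By (10), no ancilla can raise the exponent for one qubit above $(1-\nu)^2$. The solution in [1] attains this value. In particular, irreducibility cannot be dropped from Theorem VII.2(i) when $D$ is fixed.

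*2) V- and $\Lambda$-systems.* With emission rates $\gamma_1,\gamma_2$, both systems have $G_0=(\gamma_1+\gamma_2)/3$. For $p<0$, concentrating $w$ on an excited level gives $G_p\ge\max(\gamma_1,\gamma_2)$. So both have $E_*=(\gamma_1+\gamma_2)/3$.

*3) A cascade.* Take four levels with $\gamma_{12}=3$, $\gamma_{23}=2$ and $\gamma_{34}=1$. Then $G_0=3/2$, while $E_*\le G_{-\infty}=1$. The fastest growth of the vacancy therefore does not determine the third-law exponent of a generator. Negative orders are needed.

*4) A dark level.* Add an uncoupled third level to a qubit that decays at unit rate. The values $G_p$ for $0<p<1$ are unchanged, so $E(R)\to\frac12$ as $R\downarrow0$. But $G_0=\frac13$, and (10) bounds the exponent of $\varepsilon_{\rm mix}$ by $\frac13$ at every positive rate. So the critical rate in Theorem VII.2(ii) cannot always be zero.

## VIII. CONCLUSION

With noiseless ancillas, fast unitary control and borrowed pure qubits, formula (1) gives the exact exponential trade-off between time, yield and error for every finite-dimensional Lindblad generator. From a maximally mixed start it holds at high rates, and at all rates for the Bloch equations. At rate zero the exponent is $\inf_{p\le0}G_p$, under the hypotheses of Theorem VII.2(i). The protocols that approach these exponents repeat one fixed cycle and use $O(T)$ qubits, although we have no useful bound on the size of the working medium.

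Three questions remain open. For general generators we have no bound on the ancilla dimension needed in $G_p$ when $p\in(-1,0)\cup(0,\frac12)$. From a maximally mixed start, the exponent at rates below $R_c$ is in general only bounded, by Corollary VI.3, Theorem VII.1 and (10). From that start we also have only bounds for a fixed number of qubits when the Lindblad terms are reducible.
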